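# The Price of Unknown Drift Periods in Decentralized Heterogeneous Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards drift in cycles, a network must wait before it can tell a new best arm from a passing phase. Peng (2026) showed that the wait is at least half a drift period $P$, and that a window of order $P/\Delta$ controls drift of unknown period at decision margin $\Delta$. We determine the optimal wait for $N$ agents, each with its own unknown period of at most $P$ rounds. For a fixed number of arms, and unless $N$ is exponentially large, it is

$$\Theta\Big(\frac1{N\Delta^2}+P\min\Big\{P,\ \ln\Big(e+\frac1{P\Delta^2}\Big)\Big\}\Big).$$

At the margin $\Delta=(NP)^{-1/2}$, with $N\to\infty$ and $\ln N=o(P)$, it is $(1+o(1))\frac{P}{2\pi}\ln N$, whereas a common unknown period costs only $\Theta(P)$. For small margins and sufficiently many agents, it is exactly $\varphi(1)+\dots+\varphi(P)$, where $\varphi$ is Euler's function. The lower bounds allow centralized computation, full feedback and unlimited memory. The matching monitors use bandit feedback.

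## 1 Introduction

Agents in a learning network rarely share a clock. Each region, device or user group follows its own cycle, and an arm that leads during one phase may lose on average. A network that commits to a common arm must therefore wait before acting on an apparent change. This paper determines how long.

Peng (2026) studied this question under a time-average benchmark. For drift of period $P$, that paper proves that avoiding false switches costs latency at least $P/2$. Its monitor, DRFC-Seq, averages over a flat sliding window. A window matched to the period removes the drift exactly. Otherwise the guarantee requires a window of order $P/\Delta$ for drift of constant amplitude (Proposition 1 and supplements H.1–H.2 there). The bounds are far apart at small margins, where cooperation is most useful.

We improve both bounds until they meet. If the network gap has a single unknown period, the lower bound has the right order. If the agents have different unknown periods, no bounded number of periods suffices.

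**A two-agent illustration.** Let the advantage of arm 1 over arm 2 cycle through $\Delta(-11,13)$ at one agent and through $\Delta(9,-15,9)$ at another. Each agent prefers arm 1 by $\Delta$ on average. The network gap cycles through

$$\Delta(-1,-1,-1,11,-13,11).$$

For a full cycle of the slower agent, it imitates a stationary instance that favors arm 2. Two noiseless agents could see the oscillation in their individual records. We show that many noisy agents can sustain such an imitation much longer, and that their individual records do not resolve it.

**Contributions.**

**(1) Tapered monitoring.** We give a monitor whose drift bias is the local noise level times roughly $e^{-\pi L/P}$ on a window of $L$ rounds (Theorem 1). For a common unknown period, it replaces $P/\Delta$ by $O(P)$ (Corollary 1).

**(2) An algorithm-independent lower bound.** No monitor improves the exponent $\pi$ (Theorem 2 and Lemma 2). A genuine switch can even remain indistinguishable from a stationary instance for order $\ln N$ periods (Proposition 1).

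**(3) The optimal latency.** We obtain its order, its leading constant in the cooperative regime, and its exact value at small margins (Theorem 3).

We first define the model and the estimator, then give the upper and lower bounds and combine them. Complete proofs are in the supplement.

## 2 Related Work

**Non-stationary and decentralized bandits.** The closest work is Peng (2026), from which we take the equal-agent objective, the time-average benchmark and the latency question. Abbasi-Yadkori et al. (2023) and Suk and Kpotufe (2022) bound regret through best-arm switches. Qiu et al. (2026) determine the regret of distributed adversarial bandits up to logarithms. For one learner, Chen et al. (2020) study regret with unknown periods, and Qin and Russo (2022) study identification under observed exogenous variation. These results do not give the latency of a network with different unknown periods.

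**Windows and periodic sequences.** Exponential suppression of oscillations by a tapered window, including the exponent $\pi L/P$ for a continuum of frequencies, is classical (Dolph, 1946; Logan, 1965; Kaiser, 1974). Our kernel belongs to that family. Chen et al. (2019) use windows to estimate cyclic arrival rates. Our extrapolation step is a noisy relative of the theorem of Fine and Wilf (1965). Tenneti and Vaidyanathan (2015, 2018) connect Euler's function to the span of periodic signals and find minimum data lengths for noiseless period identification. In our problem each periodic component is observed separately, so a lower bound must also exclude nonlinear processing of each agent's record.

**Estimation in mixtures.** For that purpose we use moment matching, following Lepski et al. (1999) and Cai and Low (2011). A related phenomenon appears in panel models, where identified sets can shrink exponentially in the panel length (Chernozhukov et al., 2013).

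## 3 Problem Formulation

**Reward model.** There are $N$ agents and $K\ge2$ arms. Each agent pulls one arm per round and sees its reward $X_{i,a,t}\in[0,1]$. The means $\mu_{i,a,t}$ are fixed in advance. Given the past, the reward vectors of different agents have these means and are independent of each other and of the round's fresh randomization. We write $\langle F\rangle$ for the average of a periodic sequence $F$ over one cycle.

**Assumption 1 (Periodic regimes).** Fix an integer $P\ge2$ and a margin $\Delta\in(0,1/4]$. Time is divided at unknown points into regimes, the last of which may be infinite. Within a regime, the mean vector of agent $i$ follows a $[0,1]^K$-valued sequence with integer period $q_i\le P$. Put

$$\theta_a=\frac1N\sum_{i=1}^N\langle\mu_{i,a,\cdot}\rangle .$$

The regime has a best arm whose value $\theta_a$ exceeds all others by at least $\Delta$.

An interval sum of a $q$-periodic sequence in $[0,1]$ differs from its length times the cycle average by at most $q/4$. Every in-regime window of at least $P/\Delta$ rounds therefore has margin at least $\Delta/2$. This is Peng's window-stable margin condition, with windows measured in rounds.

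**Definition 1 (Latency).** A monitor chooses pulls and reports a candidate $\hat a_t$ after each round. It has latency $L$ at level $\alpha$ if the following holds on every instance: whenever rounds $t-L+1,\dots,t$ lie in one regime, $\hat a_t$ is that regime's best arm with probability at least $1-\alpha$. Let $L^\star$ be the least latency of a centralized monitor that knows $N,K,P,\Delta,\alpha$.

Throughout, $\alpha\in(0,1/3]$ and

$$\kappa=\frac1{P\Delta^2},\qquad \Phi(P)=\sum_{q=1}^P\varphi(q).$$

Up to constants, $\kappa$ is the number of periods that one agent needs to resolve the margin.

**Communication.** The probes used in our upper bounds do not depend on received messages. On a graph that floods each record within $D$ rounds, their latency increases by at most $D$. The lower bounds hold on every graph.

## 4 Tapered Cycle Averages

The basic primitive estimates a cycle average without knowing the period. Fix an integer $\lambda\ge2$ and put $n=\lambda P$ and $\beta=\pi/(2P)$. Define

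$$\Psi(x)=\left(\frac{\sin\big(\beta\sqrt{x^2-n^2}\big)}{\beta\sqrt{x^2-n^2}}\right)^4,\qquad \psi_t=\frac{\Psi(t)}{\int_{\mathbb R}\Psi}\quad(t\in\mathbb Z).$$

The function $\Psi$ is entire and nonnegative on $\mathbb R$. Applied to a two-sided sequence of any period at most $P$, the weights $\psi_t$ return its cycle average exactly.

We observe only $Z_{-n},\dots,Z_n$, and fill in the rest by periodic extrapolation. Choose an integer

$$\hat q\in\arg\min_{P/2<q\le P}\ \max_{0\le t<P}|Z_{t+q}-Z_t|,$$

and set

$$\mathcal E(Z)=\sum_{|t|\le n}\psi_tZ_t+\sum_{|t|>n}\psi_tZ_{t\bmod\hat q}.$$

**Lemma 1 (Tapered cycle average).** The weights $\psi_t$ sum to one. If $Z_t=F_t+\zeta_t$ and $F$ has period at most $P$, then

$$\Big|\mathcal E(Z)-\langle F\rangle-\sum_{|t|\le n}\psi_t\zeta_t\Big|\le5500\,\lambda^6e^{-2\pi\lambda}\max_{0\le t<2P}|\zeta_t|.$$

The linear noise term averages out across agents. The remainder need not, but it is exponentially small and independent of the drift amplitude. The lemma does not require $\hat q$ to be a true period.

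## 5 Taper and Its Latency Guarantee

**Algorithm.** For a probe rate $\gamma\in(0,1]$, set

$$v=K/\gamma,\qquad \ell=\ln(9K/\alpha),\qquad B=\Big\lceil\max\Big\{P,\ v,\ \frac{64v\ell}{N\Delta^2}\Big\}\Big\rceil .$$

Let $\lambda\ge2$ be the least integer satisfying

$$2\cdot10^5\,\lambda^6e^{-2\pi\lambda}\,\ell\sqrt{v/B}\le\Delta.\tag{1}$$

The candidate is arbitrary until $B+2n$ rounds have passed.

> **Algorithm 1: Taper, one round at agent $i$**
>
> 1. With probability $\gamma$, probe a uniformly random arm. Otherwise play the candidate.
> 2. Record $Y_{i,a,t}=vX_{i,a,t}$ if arm $a$ was probed, and $Y_{i,a,t}=0$ otherwise.
> 3. Label the last $B+2n$ rounds $-n,\dots,n+B-1$. For $|t|\le n$, form $Z_{i,a,t}=B^{-1}\sum_{u=t}^{t+B-1}Y_{i,a,u}$.
> 4. Flood the $K$ numbers $\mathcal E(Z_{i,a,\cdot})$.
> 5. Take as candidate an arm maximizing $\hat\theta_a=N^{-1}\sum_j\mathcal E(Z_{j,a,\cdot})$.

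**Theorem 1 (Taper latency).** Let $Q=16+v\ell^2/(B\Delta^2)$. Under Assumption 1, Taper has latency

$$L=B+2\lambda P\le B+\frac P{2\pi}\ln Q+O(P\ln\ln Q),$$

with a universal implied constant.

**Proof sketch.** The choice of $B$ controls the linear term in Lemma 1 after averaging over agents. Condition (1) controls the average remainder. See supplement B.

**False switches.** At level $\alpha/T$, all in-regime windows up to round $T$ are correct simultaneously with probability at least $1-\alpha$. If regimes last at least $2L$ rounds, at most $L-1$ consecutive windows straddle a boundary. Adopting an arm only after $L$ consecutive wins then removes transient false switches as well, with latency at most $2L$.

**Corollary 1 (Common or known periods).** Fix $K$ and $\alpha$. The optimal latency is $\Theta(P+1/(N\Delta^2))$ in each of the following cases:

1. The periods $q_i$ are known.
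2. Periodicity is assumed of the network gaps instead of the individual agents: in each regime, every sequence $N^{-1}\sum_i(\mu_{i,a,t}-\mu_{i,1,t})$ has an unknown period at most $P$.

Case 2 includes the waveform class in Peng's supplement H.1.

## 6 Information-Theoretic Lower Bound

Let $\mathcal F$ be the set of non-integer rationals with denominator at most $P$. These are the frequencies available to zero-mean drift. Define

$$M(L,P)=\sup\Big\{|p(0)|:\ p(\omega)=\sum_{t=0}^{\lfloor L/2\rfloor}w_t\cos(2\pi\omega t),\ w_t\in\mathbb R,\ |p|\le1\text{ on }\mathcal F\Big\}.$$

We have $M\ge1$. By duality, $M$ is the total amplitude of cosines needed to cancel a unit constant on a symmetric window containing $L$ rounds.

**Lemma 2 (Cost of cancellation).** There are universal constants $c,C>0$ such that:

1. $M(L,P)\le e^{CL/P}$ whenever $P\le L\le cP^2$.
2. $\ln M(L,P)\le(\pi+o(1))L/P$ as $L/P\to\infty$ and $L/P^2\to0$.
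3. $M(\Phi(P)-1,P)<\infty$.

**Theorem 2 (Latency lower bound).** Let $m=\min\{L,\lceil\log_2N\rceil+5\}$, and suppose that

$$1+M(L,P)\le\min\Big\{\frac1{4m\Delta\sqrt L},\ \frac N{80m^2}\Big\}.\tag{2}$$

Fix any instance before round $\tau$ and any monitor, even one that sees all rewards of all arms. There is a Bernoulli regime starting at $\tau$, with best arm 1 or 2, on which $\hat a_{\tau+L-1}$ is wrong with probability at least $0.4$. In particular, $L^\star>L$.

**Proof sketch.** A small fraction of the agents carries a constant signal that determines the best arm. The others carry zero-mean cycles that cancel it in expectation for $L$ rounds. Reversing every sign changes the best arm and preserves all even moments. Random amplitudes make the odd moments of orders $3,\dots,m$ vanish, so the two populations produce almost the same records. See supplement D.

A similar delay is forced on a monitor that only has to be safe on one known stationary instance.

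**Proposition 1 (An invisible switch).** Consider the Bernoulli instance in which every agent has constant means $(\frac12,\frac12+\Delta,0,\dots,0)$. Suppose a monitor holds arm 2 at round $\tau+L-1$ on this instance with probability at least $1-\alpha$, and that

$$1+M(L,P)\le\min\Big\{\frac1{26\,\Delta\sqrt L\,N^{1/4}},\ \frac N{80}\Big\}.$$

Then some instance agrees with it before $\tau$, has best arm 1 from $\tau$ onward, and leaves the monitor on arm 2 at round $\tau+L-1$ with probability at least $0.89-\alpha$.

For $\Delta=(NP)^{-1/2}$, $N\to\infty$ and $\ln N=o(P)$, Lemma 2 permits $L=(1-o(1))\frac P{4\pi}\ln N$ here. A constant prefix has every period, so the agents' periods can be taken fixed over the whole horizon. An initial calibration phase therefore cannot remove the delay.

## 7 Optimal Latency and Separation

**Theorem 3 (Optimal latency).** Fix $K\ge2$ and $\alpha\in(0,1/3]$.

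**(a) Order.** If $\ln N\le\kappa^{1/4}$, then

$$L^\star=\Theta\Big(\frac1{N\Delta^2}+P\min\{P,\ln(e+\kappa)\}\Big).$$

The upper bound holds for every $N$.

**(b) Leading constant.** If $\kappa\to\infty$, $\ln\kappa=o(P)$, $N\ge\kappa$ and $\ln\ln N=o(\ln\kappa)$, then

$$L^\star=(1+o(1))\,\frac P{2\pi}\ln\kappa .$$

**(c) Exact value.** For every $P$ there is $\Delta_0(P)>0$ such that, for each $\Delta\le\Delta_0(P)$ and all sufficiently large $N$,

$$L^\star=\Phi(P).$$

The proof is in supplement E. Since $\Phi(P)\sim3P^2/\pi^2$, part (c) shows that about $3P/\pi^2$ periods can be necessary however many agents contribute samples.

| Drift periods | Peng's lower bound | Flat-window guarantee | Optimal latency |
|---|---|---|---|
| Common, known | $P/2$ | $O(P)$ | $\Theta(P)$ |
| Common, unknown | $P/2$ | $O(P/\Delta)$ | $\Theta(P)$ |
| Agent-specific, unknown | $P/2$ | $O(P/\Delta)$ | $(1+o(1))\frac P{2\pi}\ln N$ |

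*Table 1: Latency at $\Delta=(NP)^{-1/2}$, with $N\to\infty$ and $\ln N=o(P)$. Flooding time is omitted.*

## 8 Discussion

Adding agents reduces sampling noise, but does not remove the ambiguity created by their unknown cycles. Resolving a margin of order $(NP)^{-1/2}$ takes a bounded number of periods when the periods are known or shared. It takes logarithmically many when they are neither.

**Limitations.** (i) Periods are integers with a known upper bound. Peng's doubling construction also learns a window scale, which Taper does not. (ii) Waveforms may change at regime boundaries, as in Peng's lower bound. (iii) The sharp constants concern Definition 1; our rule for excluding transient false switches loses a factor of two. (iv) We do not claim optimal dependence on $K$ or $\alpha$, or a lower bound on regret. (v) Numerical constants are not optimized, and we report no experiments.

## Supplementary Material

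Section A proves Lemma 1, Section B the upper bounds, Section C Lemma 2, Section D the lower bounds, and Section E Theorem 3. We use the following classical facts.

- **Bernstein's inequalities.** A polynomial of degree at most $m$ satisfies $|p'(0)|\le m\max_{[-1,1]}|p|$. A trigonometric polynomial with angular frequencies at most $\sigma$ satisfies $\|g'\|_\infty\le\sigma\|g\|_\infty$.
- **Functions of exponential type** (Boas, 1954, Chapter 6). Let $H$ be entire of type at most $\sigma$. If $H\in L^2(\mathbb R)$, its Fourier transform is supported on angular frequencies in $[-\sigma,\sigma]$. If $|H|\le S$ on $\mathbb R$, then $|H(z)|\le Se^{\sigma|\operatorname{Im}z|}$.
- **Farey neighbors** (Hardy and Wright, Chapter III). Consecutive reduced fractions with denominators $q,q'\le P$ differ by $1/(qq')$ and satisfy $q+q'>P$.
- **Separated frequencies** (Montgomery and Vaughan, 1974; see also Moitra, 2015). If the $\omega_j$ are $\delta$-separated modulo one, then
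$$\sum_{t=0}^{L-1}\Big|\sum_jx_je^{2\pi\mathrm i\omega_jt}\Big|^2\ge(L-1-\delta^{-1})\sum_j|x_j|^2 .$$

### A. Proof of Lemma 1

*Step 1: exact averaging.* The function $\Psi$ has type at most $4\beta=2\pi/P$ and is $O(x^{-4})$ on $\mathbb R$. Its Fourier transform is continuous, so it vanishes at all angular frequencies of modulus at least $2\pi/P$. For $q\le P$, the continuous function $\sum_k\Psi(x+kq)$ thus has no nonconstant Fourier coefficient, and equals $q^{-1}\int\Psi$.

Each residue class modulo $q$ therefore has $\psi$-weight $1/q$. Hence $\sum_t\psi_t=1$ and $\sum_t\psi_tF_t=\langle F\rangle$.

*Step 2: the tails.* Taking $q=P$ and $x=0$, and using $\lambda\ge2$, gives

$$\int\Psi\ge P\Psi(0)=P\Big(\frac{\sinh(\pi\lambda/2)}{\pi\lambda/2}\Big)^4\ge\frac{Pe^{2\pi\lambda}}{100\lambda^4}.$$

We have $\Psi(t)\le1$ for $n<|t|\le2n$, and $\Psi(t)\le\beta^{-4}(3t^2/4)^{-2}\le P^4/t^4$ for $|t|>2n$. Consequently

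$$\sum_{|t|>n}\Psi(t)\frac{|t|}P\le\frac{4n^2}P+\frac{P^3}{4n^2}\le5\lambda^2P,$$

and

$$\sum_{|t|>n}\psi_t\frac{|t|}P\le500\lambda^6e^{-2\pi\lambda}.\tag{3}$$

*Step 3: extrapolation.* Put $\nu=\max_{0\le t<2P}|\zeta_t|$. Some multiple of the period of $F$ lies in $(P/2,P]$, and its score in the definition of $\hat q$ is at most $2\nu$. Hence $|F_{t+\hat q}-F_t|\le4\nu$ for $0\le t<P$. This difference has period at most $P$, so the bound holds for all $t\in\mathbb Z$. Telescoping gives, for $|t|>n\ge2P$,

$$|Z_{t\bmod\hat q}-F_t|\le\nu+4\nu\,\big|\lfloor t/\hat q\rfloor\big|\le\nu\Big(5+\frac{8|t|}P\Big)\le\frac{11\nu|t|}P .$$

By Step 1, the expression to be bounded equals $\sum_{|t|>n}\psi_t(Z_{t\bmod\hat q}-F_t)$. Apply (3). ∎

### B. Upper Bounds

#### B.1 Proof of Theorem 1

Fix an in-regime window and an arm, and suppress the arm index. The variables $\xi_{i,t}=Y_{i,t}-\mu_{i,t}$ are conditionally centered and conditionally independent across agents. They satisfy $|\xi_{i,t}|\le v$ and have conditional variance at most $v$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

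$$\mathbb E[e^{s\xi_{i,t}}\mid\text{past}]\le e^{s^2v}\qquad(|s|\le1/v).\tag{4}$$

A moving average preserves periods and cycle averages. Lemma 1 therefore applies to agent $i$ with $\zeta_{i,t}=B^{-1}\sum_{u=t}^{t+B-1}\xi_{i,u}$.

*Step 1: the linear term.* Its network average is $S=N^{-1}\sum_{i,u}w_u\xi_{i,u}$, for deterministic weights with $0\le w_u\le1/B$ and $\sum_uw_u\le1$. By (4), $\mathbb Ee^{sS}\le e^{s^2v/(NB)}$ for $|s|\le NB/v$. Taking $s=\pm\Delta NB/(8v)$ yields

$$\mathbb P(|S|\ge\Delta/4)\le2e^{-\Delta^2NB/(64v)}\le2e^{-\ell}.$$

*Step 2: the remainder.* Let $s=(3vB)^{-1/2}\le1/v$ and

$$V_i=s\max_{k\le3B}\Big|\sum_{0\le u<k}\xi_{i,u}\Big|,$$

with $\xi_{i,u}=0$ beyond the window. Ville's maximal inequality and (4) give $\mathbb P(V_i\ge x)\le2e^{1-x}$. Integrating, $\mathbb Ee^{V_i/2}\le1+2e<7$. By convexity the same bound holds for the average $\bar V$ of the $V_i$. Thus $\bar V<2\ell$ except with probability $7e^{-\ell}$.

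Since $B\ge P$, we have $\max_{0\le t<2P}|\zeta_{i,t}|\le2V_i/(sB)$. When $\bar V<2\ell$, the average of these maxima is at most $7\ell\sqrt{v/B}$. Lemma 1 and (1) then bound the average remainder by $\Delta/4$.

*Step 3: conclusion.* Except with probability $9Ke^{-\ell}=\alpha$, every arm satisfies $|\hat\theta_a-\theta_a|<\Delta/2$, so the candidate is correct. Condition (1) holds whenever $2\cdot10^5\lambda^6\sqrt Q\le e^{2\pi\lambda}$. This gives $\lambda\le\frac1{4\pi}\ln Q+O(\ln\ln Q)$. ∎

#### B.2 Proof of Corollary 1

Take $\gamma=1$. With known periods, each agent averages $Y$ over the largest whole number of its periods that fits in the last $2B$ rounds. This estimate is unbiased and its weights are at most $1/B$, so Step 1 above applies.

With periodic network gaps, apply the estimator to the single stream $N^{-1}\sum_i(Y_{i,a,t}-Y_{i,1,t})$ for each arm $a$. By Cauchy–Schwarz and independence across agents, its noise satisfies (4) with $v'=4v/N$. The preceding proof uses only (4), so it applies with one agent and $v'$ in place of $v$. Now $B=O(P+1/(N\Delta^2))$ and $Q\le16+\ell/64$.

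The matching lower bounds are in D.1. ∎

#### B.3 Exactly unbiased filters

Let $\Omega$ consist of the $\Phi(P)$ fractions in $[0,1)$ with denominator at most $P$. Suppose that real weights $w_0,\dots,w_{L-1}$ satisfy

$$\sum_tw_te^{2\pi\mathrm i\omega t}=\mathbf 1\{\omega=0\}\qquad(\omega\in\Omega).\tag{5}$$

By Fourier expansion, they return the cycle average of every sequence of period at most $P$. With $\gamma=1$, the estimate $N^{-1}\sum_{i,t}w_tY_{i,a,t}$ is unbiased for $\theta_a$ and has variance at most $K\|w\|_2^2/N$. By Chebyshev's inequality, its maximizer is wrong with probability at most

$$\frac{4K^2\|w\|_2^2}{N\Delta^2}.\tag{6}$$

We use two choices of weights.

*The shortest filter.* The coefficients of

$$\prod_{\omega\in\Omega\setminus\{0\}}\frac{z-e^{2\pi\mathrm i\omega}}{1-e^{2\pi\mathrm i\omega}}$$

are real and satisfy (5) with $L=\Phi(P)$. By (6), $L^\star\le\Phi(P)$ for all sufficiently large $N$.

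*A filter of small norm.* The set $\Omega$ is $P^{-2}$-separated modulo one. For $L\ge2P^2+2$, the separated-frequency inequality shows that the system (5) has full row rank and least singular value at least $\sqrt{L/2}$. It therefore has a complex solution with $\|w\|_2^2\le2/L$. The real part is also a solution, since $\Omega=-\Omega$ modulo one. For fixed $K$ and $\alpha$, (6) gives

$$L^\star=O\big(P^2+1/(N\Delta^2)\big).\tag{7}$$

### C. Proof of Lemma 2

Let $p$ be feasible in the definition of $M$. Put

$$g(x)=p(x/P),\qquad \sigma=\pi L/P,\qquad G=\|g\|_\infty .$$

Call the points of $P\mathcal F$ *nodes*. They are $1/P$-separated, and $|g|\le1$ at each node. Bernstein's inequality gives $\|g^{(k)}\|_\infty\le\sigma^kG$.

*Step 1: local interpolation.* Suppose that $k$ nodes lie within distance $r$ of $x$ and are pairwise at least $d$ apart. In increasing order, the $j$th Lagrange basis polynomial has modulus at most $(r/d)^{k-1}/((j-1)!(k-j)!)$ at $x$. These bounds sum to $(2r/d)^{k-1}/(k-1)!\le e^{2r/d}$. The interpolation remainder is at most $(\sigma r)^kG/k!$. Therefore

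$$|g(x)|\le e^{2r/d}+(e\sigma r/k)^kG.\tag{8}$$

*Step 2: counting nodes.* We claim that, for $P>100$, every closed interval of length $100$ contains at least $P$ nodes.

Let $J$ be a closed interval of length $100/P$. List the denominators of its reduced fractions with denominator at most $P$ as $q_1\le\dots\le q_h$. The first $j$ of these fractions are $q_j^{-2}$-separated, so $j-1\le|J|q_j^2$. It follows that

$$\sum_{j=1}^h\frac1{q_j}\le1+2\sqrt{|J|h}.$$

A gap between Farey neighbors has length at most $1/P$, and also at most $2/(P\min\{q,q'\})$. Charge each gap inside $J$ to its endpoint with smaller denominator. Each fraction is charged at most twice, and the two end pieces of $J$ have total length at most $2/P$. Hence

$$\frac{100}P\le\frac2P+\frac4P\Big(1+20\sqrt{h/P}\Big).$$

This gives $h\ge(94/80)^2P\ge P+1$. At most one of the fractions is an integer, which proves the claim.

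*Step 3: part 1.* Let $k=\lceil100e\sigma\rceil$. If $c$ is small and $P\le L\le cP^2$, then $P>100$ and $k\le P$. Given $x$, take every $\lfloor P/k\rfloor$th node in $[x-50,x+50]$. This supplies $k$ nodes with separation at least $1/(2k)$. By (8), $G\le e^{200k}+G/2$. Since $\sigma\ge\pi$, there is a universal $C_1\ge1$ with

$$G\le e^{C_1\sigma}.\tag{9}$$

As $|p(0)|\le G$, part 1 follows.

*Step 4: low frequencies.* For part 2, we have $\sigma\to\infty$ and $\sigma/P\to0$, so (9) eventually applies. Fix $\varepsilon\in(0,1)$ and put

$$A=e^{C_1}/\varepsilon,\qquad \delta=4A^2/P,\qquad k=\lceil\varepsilon\sigma\rceil .$$

For large $P$ and $y\in[1,A+1]$, the integer $q=\lfloor P/y\rfloor$ lies in $[2,P]$, and

$$y\le P/q\le y+\frac{y^2}{P-y}\le y+\delta .$$

So $[y,y+\delta]$ contains a node. Eventually $2k\delta\le1$. Given $x\in[1,A]$, choose one node in each interval $[x+2j\delta,\,x+(2j+1)\delta]$, for $0\le j<k$. Use (8) with $r=2k\delta$ and $d=\delta$. Since $\sigma\delta\to0$, eventually

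$$|g(x)|\le e^{4k}+(2e\sigma\delta)^ke^{C_1\sigma}\le e^{4k}+1\le e^{5\varepsilon\sigma}.$$

This holds uniformly in $p$. By evenness it holds for $1\le|x|\le A$.

*Step 5: extrapolation to zero.* Define

$$g_1(x)=g(x)\Big(\frac{\sin\varepsilon x}{\varepsilon x}\Big)^{\lceil\sigma\rceil}.$$

For real $|x|\ge A$, (9) gives $|g_1(x)|\le e^{C_1\sigma}(\varepsilon A)^{-\sigma}=1$. With Step 4, this shows $|g_1(x)|\le e^{5\varepsilon\sigma}$ for all real $|x|\ge1$.

The function $g_1$ is even and entire of type at most $(1+2\varepsilon)\sigma$. Hence $H(z)=g_1(\sqrt{1+z^2})$ is entire, has the same bound on its type, and is bounded by $e^{5\varepsilon\sigma}$ on $\mathbb R$. Therefore

$$|p(0)|=|H(\mathrm i)|\le e^{(1+7\varepsilon)\sigma}.$$

As $\varepsilon$ was arbitrary, part 2 follows.

*Step 6: part 3.* For $P\ge2$, the number $\Phi(P)$ is even and $\cos(2\pi\omega)$ takes $\Phi(P)/2$ distinct values on $\mathcal F$. When $L=\Phi(P)-1$, the function $p$ is a polynomial in $\cos(2\pi\omega)$ of degree at most $\Phi(P)/2-1$. Lagrange interpolation at those values bounds $|p(0)|$ by a constant depending only on $P$. ∎

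### D. Lower Bounds

In these constructions rewards are independent Bernoulli variables, and arms $3,\dots,K$ have mean zero. We reveal the entire reward table to the monitor. The prefix has the same law under the hypotheses being compared and is independent of the new rewards. It is therefore enough to compare the tables on the $L$ new rounds.

#### D.1 Two elementary bounds

Give arm 2 mean $1/2$ and make all agents identical.

First let arm 1 have constant mean $1/2+\Delta$ or $1/2-\Delta$. The Kullback–Leibler divergence is at most $64NL\Delta^2/3$. Error at most $1/3$ under both hypotheses requires total variation at least $1/3$. Pinsker's inequality gives

$$L^\star\ge\frac1{96N\Delta^2}.\tag{10}$$

Next we use a coupling as in Peng (2026). Let arm 1 have mean $1/2$ in the first $\lfloor P/2\rfloor$ rounds of each cycle of length $P$. In the other rounds let it have mean $1$ under one hypothesis and $0$ under the other. Both margins are at least $1/4$, the best arms differ, and the first $\lfloor P/2\rfloor$ rounds have the same law. Thus

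$$L^\star>\lfloor P/2\rfloor.\tag{11}$$

Both constructions have the common, known period $P$.

#### D.2 Proof of Theorem 2

Write $M=M(L,P)$ and $\eta=1/(1+M)$.

*Step 1: a random waveform.* The vector $-(1,\dots,1)/M$ lies in the convex hull of the finitely many vectors

$$\pm\big(\cos(2\pi\omega t)\big)_{0\le t\le\lfloor L/2\rfloor},\qquad\omega\in\mathcal F.$$

Otherwise a separating hyperplane would give a cosine polynomial with $-p(0)/M>\max_{\mathcal F}|p|$, contrary to the definition of $M$. So there is a random signed cosine with expectation $-1/M$ at every integer $|t|\le\lfloor L/2\rfloor$. Each realization has period at most $P$ and cycle average zero.

Let $W$ be the constant sequence $1$ with probability $\eta$, and this random cosine otherwise. After a time shift,

$$|W|\le1,\qquad\langle W\rangle\sim\mathrm{Bernoulli}(\eta),\qquad\mathbb EW(t)=0\quad(\tau\le t<\tau+L).\tag{12}$$

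*Step 2: a random amplitude.* There is a finitely supported $U\in[-1,1]$ with

$$\mathbb EU=1/m,\qquad\mathbb EU^k=0\quad\text{for odd }k\text{ with }3\le k\le m.\tag{13}$$

Otherwise $(1/m,0,\dots,0)$ would lie outside the compact convex hull of the curve $(u,u^3,\dots)$, $|u|\le1$, which lists the odd powers up to $m$. Separation would give an odd polynomial of degree at most $m$ with $p'(0)>m\max_{[-1,1]}|p|$. This contradicts Bernstein's inequality.

*Step 3: the instances.* Draw all $U_i$ and $W_i$ independently before play, and put $f_i=U_iW_i/\sqrt L$. Under hypothesis $\pm$, set

$$\mu_{i,1,t}=\frac{1\pm f_i(t)}2,\qquad\mu_{i,2,t}=\frac12\qquad(t\ge\tau).$$

The variables $U_i\langle W_i\rangle$ have mean $\eta/m$ and variance at most $\eta$. By Chebyshev's inequality and (2), their average is at least $\eta/(2m)$ except with probability

$$\frac{4m^2}{N\eta}\le\frac1{20}.$$

Call such a draw *good*. For a good draw,

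$$\pm(\theta_1-\theta_2)\ge\frac{\eta}{4m\sqrt L}\ge\Delta.$$

Assumption 1 then holds, with best arm 1 under $+$ and best arm 2 under $-$.

*Step 4: indistinguishability.* Encode one agent's rewards on arm 1 by the signs $y_t=2X_{i,1,t}-1$, for $\tau\le t<\tau+L$. Average over the draw of $f=f_i$. The density of $y$ relative to uniform signs is

$$p_\pm(y)=\mathbb E\prod_t\big(1\pm f(t)y_t\big)=\sum_I(\pm1)^{|I|}c_I\prod_{t\in I}y_t,\qquad c_I=\mathbb E\prod_{t\in I}f(t),\tag{14}$$

where $I$ ranges over subsets of the $L$ rounds.

The terms with $|I|$ even agree under the two hypotheses. Those with $|I|=1$ vanish by (12). Those with odd $|I|\in[3,m]$ vanish by (13) and the independence of $U$ and $W$. If $m=L$, the two densities are equal.

Otherwise, use $|c_I|\le L^{-|I|/2}$ and the orthonormality of the products $\prod_{t\in I}y_t$:

$$\mathrm{TV}(p_+,p_-)\le\Big(\sum_{k>m}\binom LkL^{-k}\Big)^{1/2}\le\Big(\sum_{k>m}\frac1{k!}\Big)^{1/2}\le\frac1{\sqrt{m!}}.$$

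In this case $m!\ge120\cdot4^{m-5}\ge120N^2$. The agents are independent under each mixture, so the full tables have total variation at most $N/\sqrt{m!}<0.1$.

*Step 5: conclusion.* We obtain

$$\mathbb P_+(\hat a_{\tau+L-1}\ne1)+\mathbb P_-(\hat a_{\tau+L-1}\ne2)\ge0.9.$$

One term is at least $0.45$, and draws that are not good contribute at most $0.05$ to it. Some fixed good draw therefore has error probability at least $0.4$. ∎

#### D.3 Proof of Proposition 1

Put $x=1/(10\sqrt N)$ and $f_i=\sqrt{x/L}\,W_i$, with independent $W_i$ as in (12). From round $\tau$, change the mean of arm 1 at agent $i$ to $(1+f_i(t))/2$.

Except with probability $4/(N\eta)\le0.05$, at least $\eta N/2$ agents have $W_i\equiv1$. Then

$$\theta_1-\tfrac12\ge\tfrac\eta4\sqrt{x/L}\ge2\Delta,$$

because $8\sqrt{10}<26$. Arm 1 is then best with margin at least $\Delta$.

In (14), the terms with $|I|=1$ again vanish. The $\chi^2$ divergence of one agent's record from the stationary law is at most $\sum_{k\ge2}x^k/k!\le x^2$. For all agents it is at most $(1+x^2)^N-1\le e^{0.01}-1$, so the total variation is below $0.06$.

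Under the mixture, the monitor therefore holds arm 2 with probability at least $0.94-\alpha$. Removing the exceptional draws and fixing one of the others proves the claim. ∎

### E. Proof of Theorem 3

Use Taper with $\gamma=1$. For fixed $K$ and $\alpha$, we have $B=O(P+1/(N\Delta^2))$ and $Q=O(1+\kappa)$.

**Part (a).** The upper bound is the smaller of Theorem 1 and (7). By (10), it remains to prove the lower bound $\Omega(P\min\{P,\ln(e+\kappa)\})$.

Put $u=\min\{P,\ln\kappa\}$ and let $u_0$ be a large universal constant. If $u\le u_0$, use (11). If $N\le\sqrt\kappa$, use (10), since $1/(N\Delta^2)\ge P\sqrt\kappa$.

In the remaining case take $L=\lfloor c'Pu\rfloor$. For a small universal $c'\le1$ and large $u_0$, we have $P\le L\le cP^2$, and part 1 of Lemma 2 gives $1+M\le2\kappa^{1/8}$. Also $m\le\log_2N+6\le8\kappa^{1/4}$. For $u_0$ large,

$$\frac1{4m\Delta\sqrt L}\ge\frac{\kappa^{1/4}}{32\sqrt{\ln\kappa}}\ge2\kappa^{1/8},\qquad\frac N{80m^2}\ge2N^{1/4}\ge2\kappa^{1/8}.$$

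Theorem 2 gives $L^\star>L$.

**Part (b).** Since $N\ge\kappa$, we have $B=O(P)$. Theorem 1 gives

$$L^\star\le\frac P{2\pi}\ln\kappa+O(P\ln\ln\kappa).$$

Conversely, fix $\varepsilon\in(0,1)$ and take $L=\lfloor(1-\varepsilon)\frac P{2\pi}\ln\kappa\rfloor$. Part 2 of Lemma 2 gives $1+M\le\kappa^{(1-\varepsilon)/2+o(1)}$. Since $m=\kappa^{o(1)}$, the right side of (2) is at least $\kappa^{1/2-o(1)}$. Hence eventually $L^\star>L$.

**Part (c).** Take $L=\Phi(P)-1$. By part 3 of Lemma 2, $M=M(L,P)$ is finite. Since $m\le L$, condition (2) holds whenever

$$\Delta\le\Delta_0(P):=\frac1{4L^{3/2}(1+M)}\qquad\text{and}\qquad N\ge80L^2(1+M).$$

Thus $L^\star\ge\Phi(P)$. The shortest filter in B.3 gives equality for all sufficiently large $N$. ∎
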